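# A SHORT PROOF THAT DYKSTRA'S ALGORITHM FOR HALF-SPACES CONVERGES GEOMETRICALLY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $K$ be a nonempty intersection of finitely many closed half-spaces in a real Hilbert space. Deutsch and Hundal proved that Dykstra's cyclic algorithm for these half-spaces, started at any $x$, satisfies
$$\|x_n-P_K(x)\|\le\rho c^n$$
for all $n$, with constants $\rho>0$ and $c<1$. We give a short proof from the definition of the algorithm, using no prior convergence theorem, duality theorem, or error bound for linear inequalities. One comparison, between two iterates whose nonzero residuals belong to the same half-spaces, yields both the limit and the rate. Brief further arguments recover the angle bound of Deutsch and Hundal for $c$ and their sharp estimate for two half-spaces.

*AMS subject classification:* Primary 41A65; Secondary 47N10, 90C20.

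*Key Words:* Dykstra's algorithm, Hildreth's algorithm, rate of convergence, best approximation, polyhedra, isotone regression.

## 1 Introduction

Dykstra's algorithm [3] finds the nearest point $P_K(x)$ to $x$ in an intersection $K$ of closed convex sets by projecting onto one set at a time. Before each projection, it adds back the residual left by the previous visit to that set. Boyle and Dykstra [1] proved convergence in Hilbert space. For half-spaces in Euclidean space the method is that of Hildreth [6] (see also Lent and Censor [9]), and Iusem and De Pierro [8] showed that it converges geometrically. Deutsch and Hundal [2; Theorem 3.8] proved geometric convergence for half-spaces in any Hilbert space, with a rate expressed through angles.

The proofs known to us follow two routes. The first is taken in [2] and [8]; Pang [12] presents and extends both arguments, and we follow his account of [8]. It begins with three preparatory results:

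(a) the iterates converge to $P_K(x)$;

(b) the residuals of the constraints inactive at $P_K(x)$ eventually vanish;

(c) the error eventually lies in the span of the current residuals.

Here (a) is a separate theorem, and (b) and (c) are deduced from it. The rate then comes from a descent inequality in [8], and from estimates for products of projections in [2]. The second route, due to Luo and Tseng [10] (see also Wang and Lin [15]), treats the algorithm as a descent method for the dual problem. It requires a bound on the distance to the dual solution set, which rests on stability results for linear inequalities such as Hoffman's theorem [7].

Our proof is closest to that of Iusem and De Pierro. We keep the standard descent inequality and their closing computation (compare [12; Proposition 5.3 and Theorem 5.6]). The simplification is that the convergence theorem (a) and the separate arguments for (b) and (c) are all replaced by one short lemma, Lemma 3.1. Instead of comparing an iterate with a limit known in advance, we compare it with later iterates whose nonzero residuals belong to the same half-spaces. Beyond elementary Hilbert space geometry, we use only the equivalence of norms on a finite-dimensional space.

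Section 2 defines the algorithm and proves the descent inequality. Section 3 completes the proof of the main result, Theorem 3.2. The remaining sections show that the finer estimates of [2] also follow quickly. Section 4 proves the theorem on two half-spaces, with a monotonicity argument in place of the long case analysis of [2]. Section 5 recovers the angle bound and treats isotone regression. As in [2], no a priori bound on $\rho$ is given.

We finally mention work of wider scope. The dual interpretation of the algorithm for general convex sets is due to Han [5] and to Gaffke and Mathar [4]. Wang and Pong [16] obtain rates for certain nonpolyhedral sets under regularity assumptions, and Park [13] gives a variational formula for the sharp contraction factor of the dual energy. All citations below are for credit or comparison; no proof depends on them.

## 2 Definitions and Two Lemmas

Let $X$ be a real Hilbert space, let $f_1,\dots,f_r$ be unit vectors, and put
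$$\mathcal H_i=\{y\in X\mid\langle y,f_i\rangle\le b_i\},\qquad H_i=\{y\in X\mid\langle y,f_i\rangle=b_i\}.$$
We assume throughout that $K=\bigcap_{i=1}^r\mathcal H_i$ is nonempty. For an integer $n$, let $[n]\in\{1,\dots,r\}$ be congruent to $n$ modulo $r$. We write $f_n$ for $f_{[n]}$, and likewise for $b_n$, $\mathcal H_n$ and $H_n$. The nearest point map onto a closed convex set $C$ is denoted by $P_C$.

Given $x\in X$, **Dykstra's algorithm** sets $x_0=x$, $e_n=0$ for $n\le0$, and
$$x_n=P_{\mathcal H_n}(x_{n-1}+e_{n-r}),\qquad e_n=x_{n-1}+e_{n-r}-x_n\qquad(n\ge1).\tag{2.0.1}$$
Translating $x$ and the half-spaces by a common vector translates $P_K(x)$ and every $x_n$ by that vector, and leaves the $e_n$ and $f_i$ unchanged. In the lemmas and proofs we therefore assume that
$$P_K(x)=0,\qquad\text{and hence}\qquad b_i\ge0\ \text{ for all } i.\tag{2.0.2}$$
Let $W_n=\{n-r+1,\dots,n\}$. This set contains one index for each half-space.

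**Lemma 2.1.** *There are numbers $k_n\ge0$ with $e_n=k_nf_n$. For $n\ge1$,*
$$\langle x_n,f_n\rangle\le b_n,\quad\text{with equality if }k_n>0,\tag{2.1.1}$$
$$x_{n-1}-x_n=(k_n-k_{n-r})f_n,\tag{2.1.2}$$
$$x-x_n=\sum_{j\in W_n}k_jf_j.\tag{2.1.3}$$

*Proof.* We have $P_{\mathcal H_n}(z)=z-(\langle z,f_n\rangle-b_n)^+f_n$, where $t^+=\max\{t,0\}$. This gives the form of $e_n$ and (2.1.1). Then (2.1.2) restates the definition of $e_n$, and summing it gives (2.1.3). ■

Define
$$E_n=\|x_n\|^2+2\sum_{j\in W_n}k_jb_j\quad(n\ge0),\qquad \delta_n=\sum_{j\in W_n}\|x_j-x_{j-1}\|\quad(n\ge r).$$
Up to normalization, $E_n$ is the dual objective of [4], [5] and [6]. By (2.0.2), $E_n\ge\|x_n\|^2$.

**Lemma 2.2.** *For $n\ge1$,*
$$\|x_n-x_{n-1}\|^2\le E_{n-1}-E_n.\tag{2.2.1}$$
*Consequently $\delta_n^2\le r(E_{n-r}-E_n)$ for $n\ge r$, and $\delta_n\to0$.*

*Proof.* By (2.1.2) and then (2.1.1),
$$\begin{aligned}E_{n-1}-E_n-\|x_{n-1}-x_n\|^2&=2(k_n-k_{n-r})(\langle x_n,f_n\rangle-b_n)\\&=2k_{n-r}(b_n-\langle x_n,f_n\rangle)\ge0.\end{aligned}$$
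Summing over $W_n$ and applying the Schwarz inequality gives the bound on $\delta_n^2$. That bound tends to $0$ because $\{E_n\}$ is nonincreasing and nonnegative. ■

## 3 The Case of $r$ Half-Spaces

For $J\subset\{1,\dots,r\}$, let $M_J=\operatorname{span}\{f_i\mid i\in J\}$. The function $v\mapsto\max_{i\in J}|\langle v,f_i\rangle|$ is a norm on this finite-dimensional space. (For $J=\emptyset$, the space is $\{0\}$ and the maximum is $0$.) There are finitely many sets $J$, so some $\mu>0$, depending only on $f_1,\dots,f_r$, satisfies
$$\mu\|v\|\le\max_{i\in J}|\langle v,f_i\rangle|\qquad\text{for all }J\text{ and all }v\in M_J.\tag{3.0.1}$$

Call $J_n=\{[j]\mid j\in W_n,\ k_j>0\}$ the **support** at step $n$. For $n\ge r$ and $j\in W_n$ we have $\|x_n-x_j\|\le\delta_n$. Thus (2.1.1) gives
$$\langle x_n,f_i\rangle-b_i\le\delta_n\ \text{ for all }i,\qquad|\langle x_n,f_i\rangle-b_i|\le\delta_n\ \text{ for }i\in J_n.\tag{3.0.2}$$

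**Lemma 3.1.** *For all sufficiently large $n$,*
$$\mu\|x_n\|\le\delta_n,\qquad x_n\in M_{J_n},\qquad\text{and}\qquad b_i=0\ \text{ for }i\in J_n.$$
*In particular, $E_n=\|x_n\|^2$ for these $n$.*

*Proof.* There are finitely many possible supports, so from some step on, every support that occurs does so infinitely often. It therefore suffices to fix $J$ for which $\Lambda=\{n\ge r\mid J_n=J\}$ is infinite, and to prove the assertions for $n\in\Lambda$.

If $m,n\in\Lambda$, then $x_n-x_m\in M_J$ by (2.1.3). Hence, by (3.0.1) and (3.0.2),
$$\mu\|x_n-x_m\|\le\delta_n+\delta_m.\tag{3.1.1}$$
So $\{x_m\}_{m\in\Lambda}$ is a Cauchy sequence. By (3.0.2), its limit $y$ lies in $K$ and satisfies $\langle y,f_i\rangle=b_i\ge0$ for $i\in J$. Now (2.1.3) gives $\langle x-x_m,y\rangle\ge0$ for $m\in\Lambda$, and so $\langle x-y,y\rangle\ge0$. Since $0$ is the point of $K$ nearest to $x$,
$$\|x\|^2\ge\|x-y\|^2+\|y\|^2\ge\|x\|^2+\|y\|^2.$$
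Thus $y=0$, and $b_i=0$ for $i\in J$. The other two assertions follow by letting $m\to\infty$ through $\Lambda$ in (3.1.1) and in $x_n-x_m\in M_J$. ■

**Theorem 3.2** (Deutsch and Hundal [2; Theorem 3.8]). *Let $K$ be the nonempty intersection of the closed half-spaces $\mathcal H_1,\dots,\mathcal H_r$. There is a constant $0<c<1$, depending only on their unit normals, with the following property. For each $x\in X$ there is a $\rho>0$ such that the iterates (2.0.1) satisfy*
$$\|x_n-P_K(x)\|\le\rho c^n\qquad(n=0,1,2,\dots).\tag{3.2.1}$$

*Proof.* Define $c\in(0,1)$ by $c^{2r}=r/(r+\mu^2)$. For all large $n$, Lemmas 3.1 and 2.2 give
$$\mu^2E_n=\mu^2\|x_n\|^2\le\delta_n^2\le r(E_{n-r}-E_n),$$
that is, $E_n/c^{2n}\le E_{n-r}/c^{2(n-r)}$. The sequence $\{E_n/c^{2n}\}_{n\ge0}$ is therefore bounded, say by $\rho^2$. Hence $\|x_n\|^2\le E_n\le\rho^2c^{2n}$ for all $n$. ■

## 4 The Case of Two Half-Spaces

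In this section $r=2$, $\gamma=\langle f_1,f_2\rangle$, and $c=|\gamma|$. The algorithm is called **finite** if $x_n=P_K(x)$ for all large $n$. We prove the estimate of [2; Theorem 4.1] together with its sharpness.

**Theorem 4.1.** *Let $r=2$. If the algorithm started at $x$ is not finite, then $c<1$ and*
$$\|x_n-P_K(x)\|\le c^{n-1}\|x-P_K(x)\|\qquad(n\ge1),\tag{4.1.1}$$
$$\|x_{n+1}-P_K(x)\|=c\,\|x_n-P_K(x)\|\qquad(n\ge2).\tag{4.1.2}$$
*For every pair of half-spaces with $-1<\gamma<0$, some $x\notin K$ gives equality in (4.1.1) for all $n$.*

The following lemma takes the place of the case analysis in [2].

**Lemma 4.2.** *If the algorithm is not finite, then $k_n>0$ for all $n\ge2$.*

*Proof.* By (2.1.3), the point projected at step $n$ is $x-k_{n-1}f_{n-1}$. Hence
$$k_n=\varphi_n(k_{n-1}),\qquad\text{where}\quad\varphi_n(t)=(\langle x,f_n\rangle-b_n-\gamma t)^+.\tag{4.2.1}$$
The functions $\varphi_1$ and $\varphi_2$ are both nondecreasing or both nonincreasing. Each of the sequences $k_0,k_2,\dots$ and $k_1,k_3,\dots$ is thus obtained by iterating a nondecreasing function, and so is monotone.

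If $k_{n+2}=k_n$ for some $n\ge0$, then (4.2.1) gives the same equality at all later indices. By (2.1.2), the iterates are then eventually equal to their limit $0$, contrary to hypothesis. So both sequences are strictly monotone. An infinite, strictly monotone sequence of nonnegative numbers can vanish only at its first term. ■

*Proof of Theorem 4.1.* Suppose the algorithm is not finite, and let $M=\operatorname{span}\{f_1,f_2\}$. Lemmas 4.2 and 3.1 show that $b_1=b_2=0$ and that $x_n\in M$ for large $n$. By (2.1.2), $x_n\in M$ for every $n$. By (2.2.1), $\|x_n\|$ is nonincreasing. Lemmas 4.2 and 2.1 also give
$$x_n=P_{H_n}(x_{n-1})\qquad(n\ge2).\tag{4.1.3}$$

If $c=1$, then $x_n\in M\cap H_n=\{0\}$ for $n\ge2$, which is excluded. So $c<1$, and $M$ is a plane in which the lines $M\cap H_1$ and $M\cap H_2$ meet at an angle with cosine $c$. Projecting from either line onto the other multiplies norms by $c$. This proves (4.1.2).

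For the second step of the algorithm we use, as in [2], a point $z\in H_1$ on the segment from $x_1$ to $x_2$. If $k_1>0$, take $z=x_1$. If $k_1=0$, then $x_2=x_3+k_3f_1$, so $z$ exists because
$$\langle x_1,f_1\rangle\le0<k_3=\langle x_2,f_1\rangle.$$
In both cases $P_{H_2}(z)=x_2$, and so $\|x_2\|=c\|z\|\le c\|x_1\|$. Together with (4.1.2), this gives
$$\|x_n\|\le c^{n-1}\|x_1\|\le c^{n-1}\|x\|\qquad(n\ge1).\tag{4.1.4}$$

Finally, let $-1<\gamma<0$. Place the origin in $H_1\cap H_2$ and take $x=cf_1+f_2\ne0$. Then $\langle x,y\rangle\le0$ for all $y\in K$, so $P_K(x)=0$. Also $\langle x,f_1\rangle=0$ and $\langle x,f_2\rangle=1-c^2>0$. Hence $x_1=x\in M\cap H_1$, and (4.2.1) gives $k_n>0$ for $n\ge2$. Thus (4.1.3) holds, and $\|x_n\|=c^{n-1}\|x\|$. ■

**Remark.** For each $0<c<1$, the factor $c^{n-1}$ is therefore the best one that depends only on $c$ and $n$. The sign condition in the equality statement cannot be dropped. Indeed, suppose $\gamma>0$ and the algorithm is not finite. Passing to the limit in (2.1.3) gives $x=\alpha f_1+\beta f_2$ with $\alpha,\beta\ge0$. Then $\|x_1\|=\beta\sqrt{1-c^2}\le\sqrt{1-c^2}\,\|x\|$, so (4.1.4) improves (4.1.1) by the factor $\sqrt{1-c^2}$.

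## 5 Applications

We return to arbitrary $r$ and apply Lemma 3.1 to obtain other values of $c$. By Lemmas 2.2 and 3.1, $\|x_n\|$ is eventually nonincreasing. To prove (3.2.1) for a given $c\in(0,1)$, it is thus enough to show that $\|x_n\|\le c^r\|x_{n-r}\|$ for all large $n$ in one residue class modulo $r$.

### The Angle Bound.

Let $A=\{i\in\{1,\dots,r\}\mid P_K(x)\in H_i\}$. Under (2.0.2), $i\in A$ means $b_i=0$. For $S\subset A$, let $Q_{S,n}$ be the product of the orthogonal projections onto $f_j^\perp$, taken over $j\in W_n$ with $[j]\in S$ and applied in order of increasing $j$. Put
$$\alpha_n=\max_{S\subset A}\|P_{M_S}Q_{S,n}\|.$$
These numbers depend on $n$ only through $[n]$, and they are the constants of [2; Lemma 3.7]. Let $\Delta>0$ be the least Gram determinant of a linearly independent subfamily of $\{f_i\mid i\in A\}$, where the empty family has determinant $1$.

**Theorem 5.1.** *We have $\alpha_n\le\sqrt{1-\Delta}$ for every $n$, and*
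$$\|x_n-P_K(x)\|\le\alpha_n\|x_{n-r}-P_K(x)\|\tag{5.1.1}$$
*for all sufficiently large $n$. Hence (3.2.1) holds, with a suitable $\rho$, for every $c\in(0,1)$ such that $c^r\ge\min_l\alpha_l$.*

The first half of the proof condenses the convex hull argument of [2; Theorems 2.4 and 3.3]. The second half proves a known inequality for products of projections; see Meany [11] and Smith, Solmon, and Wagner [14].

*Proof.* Take $n$ so large that Lemma 3.1 applies at $n$ and $n-r$. We claim that, for $j\in W_n$,
$$x_j=x_{j-1}-t_j\langle x_{j-1},f_j\rangle f_j\qquad\text{with }0\le t_j\le1.$$
If $[j]\notin A$, then $k_j=k_{j-r}=0$, and we take $t_j=0$. If $[j]\in J_n$, then $\langle x_j,f_j\rangle=0$, and we take $t_j=1$. In the remaining case $b_j=k_j=0$. Then $x_j=x_{j-1}+k_{j-r}f_j$, and (2.1.1) gives $0\le k_{j-r}\le-\langle x_{j-1},f_j\rangle$. This proves the claim.

Thus $x_n=T(t)x_{n-r}$, where $T(s)$ is the ordered product of the maps $v\mapsto v-s_j\langle v,f_j\rangle f_j$, $j\in W_n$. The function $s\mapsto\langle T(s)x_{n-r},x_n\rangle$ is affine in each coordinate. Starting from $s=t$, we can therefore move the fractional coordinates to $0$ or $1$, one at a time, without decreasing it. This produces a set $S$ with $J_n\subset S\subset A$ and
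$$\|x_n\|^2\le\langle Q_{S,n}x_{n-r},x_n\rangle\le\alpha_n\|x_{n-r}\|\,\|x_n\|,$$
where the last inequality uses $x_n\in M_{J_n}\subset M_S$. This proves (5.1.1).

To bound $\alpha_n$, fix a nonempty $S\subset A$. Write $Q=Q_{S,n}=P_m\cdots P_1$, where $P_l$ projects onto $h_l^\perp$ and $h_1,\dots,h_m$ are the normals indexed by $S$. Each $P_l$ commutes with $P_{M_S}$, so it suffices to bound $Q$ on $M_S$. With $g_1=h_1$ and $g_l=P_1\cdots P_{l-1}h_l$, the Pythagorean theorem gives
$$\|v\|^2-\|Qv\|^2=\sum_{l=1}^m\langle v,g_l\rangle^2.\tag{5.1.2}$$
Let $L$ be the set of $l$ with $h_l\notin\operatorname{span}\{h_i\mid i<l\}$. Then $\{h_l\}_{l\in L}$ is a basis of $M_S$, and $g_l-h_l\in\operatorname{span}\{h_i\mid i\in L,\ i<l\}$. So $\{g_l\}_{l\in L}$ has the same Gram determinant as this basis, and that determinant is at least $\Delta$.

This determinant is the product of the eigenvalues of the quadratic form $\sum_{l\in L}\langle v,g_l\rangle^2$ on $M_S$. By (5.1.2), the eigenvalues lie in $[0,1]$, so each is at least $\Delta$. Using (5.1.2) again, we obtain $\|Qv\|^2\le(1-\Delta)\|v\|^2$ for $v\in M_S$. ■

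The Gram determinant of independent unit vectors $h_1,\dots,h_m$ equals $\prod_{l<m}s_l^2$, where $s_l$ is the sine of the angle between $h_l$ and $\operatorname{span}\{h_{l+1},\dots,h_m\}$. Theorem 5.1 therefore contains the bound $\max[1-\prod s_l^2]^{1/2}$ on the rate per cycle given in [2; section 5].

### Isotone Regression.

Let $K$ be the cone of nondecreasing vectors in $\mathbb R^N$, $N\ge3$. Here $r=N-1$ and $f_i=(u_i-u_{i+1})/\sqrt2$, where $u_1,\dots,u_N$ is the standard basis. The Gram matrix of the $f_i$ is tridiagonal, with $1$ on the diagonal and $-1/2$ beside it. Its least eigenvalue is $\sigma=1-\cos(\pi/N)$. No principal submatrix has a smaller eigenvalue, so
$$\sigma\|v\|^2\le\sum_{i\in J}\langle v,f_i\rangle^2\qquad(v\in M_J).$$

Translate as in (2.0.2), let $n$ be a large multiple of $r$, and let $j\in W_n$ satisfy $k_j>0$. Then $\langle x_j,f_j\rangle=0$, and $f_j$ is orthogonal to $f_l$ for $j+2\le l\le n$. Hence $|\langle x_n,f_j\rangle|$ equals $\frac12\|x_{j+1}-x_j\|$ if $j<n$, and $0$ if $j=n$. Lemma 3.1 and (2.2.1) now give
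$$4\sigma\|x_n\|^2\le\|x_{n-r}\|^2-\|x_n\|^2.$$
Thus (3.2.1) holds with
$$c^{2r}=\frac1{5-4\cos(\pi/N)}.$$
For this value, $1-c^{2r}\sim2\pi^2/N^2$ as $N\to\infty$. The corresponding quantity for the bound stated in [2; section 5] is $(3/4)^{N-2}$.
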